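# Local Aggregation for Average Reward Markov Decision Processes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an average reward Markov decision process with $A$ actions and bias span $H$ whose states can be aggregated, in an unknown way, into $K$ classes. We give an algorithm that aggregates only the states it meets on its trajectory and in short simulations. With $\tilde O(A^KH^{K-1}/\varepsilon^{K+1})$ simulator calls per step, its expected regret after $T$ steps is at most $\varepsilon T+46KH$. Neither bound depends on the number of states, and no features, candidate aggregations or separation conditions are needed. A lower bound shows that, for every fixed $K$, the number of calls is optimal up to logarithmic factors.

## 1 Introduction

The promise of state aggregation is that a large Markov decision process (MDP) with few essentially different states should cost little to solve, whatever its number $S$ of states. This is immediate when the aggregation is given. Ortner [17] studied a learner that has to find it. His algorithm UCAgg merges states with overlapping confidence intervals and keeps the $\sqrt T$ regret of UCRL [9]. However, both its regret bound and its cost of aggregation grow with $S$. He also left open how to treat states that are similar only after their actions have been relabeled.

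In this paper we determine what it takes to remove $S$ altogether. A single trajectory is not enough, since every state on it may be new. We therefore let the learner call a simulator before it acts. For $K$ unknown classes, we show that the number of calls per step needed for $\varepsilon$-optimal behavior is

$$\frac{A^K H^{K-1}}{\varepsilon^{K+1}},$$

up to a factor $(K\log(AH/\varepsilon))^{O(K)}$. Thus one class costs $A/\varepsilon^2$, as in a bandit problem, and each further class multiplies the cost by $A$ and by the effective horizon $H/\varepsilon$. The actions may be relabeled arbitrarily from state to state.

Planning at a cost independent of $S$ goes back to sparse sampling [11], which is exponential in the horizon. Tree search has been combined with aggregations found during the search [8,10]. To our knowledge, no bound was known for an unknown aggregation that is both independent of $S$ and polynomial in the horizon, even for constant $K$.

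Other work on hidden aggregation either assumes a given class of candidate aggregations [4], or has bounds that grow with the number of states [13,14,21]. Section 7 gives a closer comparison.

## 2 Setting

An MDP $M$ has a finite state space $\mathcal S$, $A\ge2$ actions, an initial state $s_1$, random rewards in $[0,1]$ with means $r(s,a)$, and transition probabilities $p(\cdot|s,a)$. We write $pf$ for the mean of a function $f$ under a distribution $p$.

**Definition 1** $M$ has *span at most* $H$ if there are a number $\rho^*$ and a function $h:\mathcal S\to[0,H]$ such that

$$\rho^*+h(s)=\max_a\{r(s,a)+p(\cdot|s,a)h\}\quad\text{for all }s.\tag{1}$$

Then $\rho^*$ is the optimal average reward, and the *regret* of an algorithm collecting rewards $r_t$ is $T\rho^*-\sum_{t\le T}r_t$. A communicating MDP has span at most its diameter [2].

**Definition 2** $M$ is *$K$-aggregable* if $\mathcal S$ can be partitioned into at most $K$ *classes* with the following property. For $s,s'$ in the same class and every action $a$, there is an action $a'$ such that

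$$r(s,a)=r(s',a')\quad\text{and}\quad p(C|s,a)=p(C|s',a')\ \text{ for all classes }C.$$

If one can always take $a'=a$, then $M$ is $K$-aggregable *without relabeling*.

The general case is that of an MDP homomorphism [18] and includes symmetries. The case without relabeling is the perfect aggregation of [17]. The classes are the states of an aggregated MDP $\bar M$.

The learner knows upper bounds $K\ge2$ and $H\ge1$, and nothing else about the classes or $\bar M$. Before each step it may call a *simulator*. A call names a state and an action, and returns an independent sample of the reward and the successor. Our algorithm only names states it has already seen. Our lower bound also allows calls at unseen states.

## 3 Aggregation at Several Resolutions

Given $\varepsilon\in(0,1]$, set

$$L=\lceil 50H/\varepsilon\rceil,\qquad \gamma=1-1/L,\qquad m=\lceil\log_2(L/H)\rceil,\qquad \Lambda=20m\sqrt L .$$

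For distributions $p,p'$ on a finite set and a partition $Q$ of that set, let

$$\mathrm{hel}_Q(p,p')=\Big(\sum_{B\in Q}\big(\sqrt{p(B)}-\sqrt{p'(B)}\big)^2\Big)^{1/2}.$$

This Hellinger distance satisfies the triangle inequality and does not increase when $Q$ is coarsened.

**Definition 3** A *hierarchy* on a finite set $Z$ is a sequence $\Pi=(\Pi_0,\dots,\Pi_m)$ of successively finer partitions with $\Pi_0=\{Z\}$. A *profile* $x=(r,p_1,\dots,p_m)$ consists of a reward in $[0,1]$ and $m$ distributions on $Z$. The distance of two profiles at level $i$ is

$$d_i^\Pi(x,x')=\max\Big\{2^i|r-r'|,\ \max_{1\le l\le i}\Lambda\,2^{i-l}\,\mathrm{hel}_{\Pi_l}(p_l,p_l')\Big\}.\tag{2}$$

A *move* is a profile whose distributions all coincide. We write it as $x=(r(x),p(x))$.

Transitions into coarse blocks thus have to agree closely, while transitions into fine blocks only have to agree roughly. Note that $d_{i-1}^\Pi\le d_i^\Pi$.

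A *system* assigns a finite nonempty set of profiles to each $u\in Z$. We write $d_i^\Pi(u,v)$ for the Hausdorff distance between these sets, as in [19]. It is the least $\lambda$ such that each profile of either state is within $\lambda$ of a profile of the other. An MDP is a system of moves, one for each action. For $s\in\mathcal S$ we let $x(s,a)$ be the move on the set of classes given by $r(s,a)$ and $p(\cdot|s,a)$. States of one class have the same set of moves.

### 3.1 Refinement and Optimistic Values

Following [5,17], we aggregate by taking connected components.

**Definition 4** The *refinement with threshold $\theta$* of a system with at most $K$ states starts from the hierarchy $\Pi^0$ whose levels are all trivial. For $i,j\ge1$, the blocks of $\Pi_i^{j}$ are the connected components of the graph joining $u,v$ when $d_i^{\Pi^{j-1}}(u,v)\le\theta$. The *result* is $\Pi^{K-1}$.

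Each $\Pi^j$ is a hierarchy because $d_{i-1}\le d_i$.

Now consider an MDP with a hierarchy $\Pi$, and let $V^*$ be its optimal $\gamma$-discounted value function. The *optimistic value* $V_i$ is the function, constant on the blocks $B\in\Pi_i$, that solves

$$V_i(B)=\max\{r(x)+\gamma\,p(x)V_i:\ x\text{ is a move of a state in }B\}.\tag{3}$$

Let $x_i(B)$ be a maximizer. The right-hand sides of (3) are monotone contractions that decrease with $i$ and dominate the Bellman operator. Hence $V_0\ge V_1\ge\dots\ge V_m\ge V^*$.

**Definition 5** The hierarchy is *stable* if, for every $i$, any two states in a block of $\Pi_i$ satisfy $d_i^\Pi(u,v)\le1$.

## 4 Local Aggregation

### 4.1 The Algorithm

Set

$$\eta=\frac1{4K^3},\qquad \iota=\lceil c_0K\log(KAH/\varepsilon)\rceil,\qquad b=\frac{K\iota}{\eta^2},$$

where $c_0$ is a sufficiently large absolute constant. Algorithm 1 imitates $j$ rounds of refinement at level $i$ on a given set of states. As in multilevel Monte Carlo [6], it examines many successors coarsely and few successors finely.

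**Algorithm 1** $\mathrm{Cluster}(X,j,i)$, for $X\subseteq\mathcal S$ and $j,i\ge1$

1. For each $s\in X$ and each action $a$, let $\hat r(s,a)$ be the mean of $b4^i$ simulated rewards.
2. If $j>1$, do the following for $l=1,\dots,i$. For each $s\in X$ and each $a$, draw $b\Lambda^24^{i-l}$ successors, with empirical distribution $\hat p_l(s,a)$. Let $Y_l$ be the set of all these successors, and put $Q_l:=\mathrm{Cluster}(Y_l,j-1,l)$.
3. Define distances between state-action pairs by (2), using $\hat r,\hat p_l,Q_l$ in place of $r,p_l,\Pi_l$. For $j=1$ use only the reward term.
4. Join two states of $X$ if their Hausdorff distance is at most $2\eta$. Return the connected components, which we call *cells*.

The main algorithm keeps a set $R$ of representative states and uses two subroutines.

- $\mathrm{Label}(Y,l)$ runs $\mathrm{Cluster}(R\cup Y,K-1,l)$. If every cell meets $R$, each state of $Y$ is labeled with a representative from its cell. Otherwise one state from a cell that misses $R$ is added to $R$, and the current step of Algorithm 2 starts again.
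- $\mathrm{Profile}(s)$ returns a profile $\hat x(s,a)$ on $R$ for each action $a$. Its reward is the mean of $b4^m$ simulated rewards. Its $l$-th distribution is the empirical distribution of the labels of $b\Lambda^24^{m-l}$ simulated successors. For each $l$, one call $\mathrm{Label}(\cdot,l)$ labels the successors of all actions.

**Algorithm 2** LocAgg

Time is divided into *periods* of $KL$ steps. Each period starts without a model and with $R$ containing only the current state. In each step, at state $s$:

1. If there is no model for the present $R$, build one.
   - (a) Call $\mathrm{Profile}(u)$ for each $u\in R$.
   - (b) Refine the resulting system on $R$ with threshold $1/K$. Call the result $\hat\Pi$.
   - (c) For each $u\in R$ and each $a$, choose a move $\tilde x(u,a)$ on $R$ with $d_m^{\hat\Pi}(\tilde x(u,a),\hat x(u,a))\le\eta$. These moves form the model $\tilde M$.
   - (d) Compute $V_m$ and $x_m(\cdot)$ from (3) for $\tilde M$ and $\hat\Pi$.
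2. Call $\mathrm{Label}(\{s\},m)$. Let $B$ be the block of $\hat\Pi_m$ containing the label.
3. Call $\mathrm{Profile}(s)$. Play an action $a$ minimizing $d_m^{\hat\Pi}(\hat x(s,a),x_m(B))$.

If $|R|$ would exceed $K$, or 1(c) has no solution, play arbitrarily for the rest of the period.

### 4.2 Matching Bounds for Local Aggregation

**Theorem 1** *There is an absolute constant $c$ such that LocAgg makes at most*

$$\big(cK^8\log^4(KAH/\varepsilon)\big)^K\cdot\frac{A^KH^{K-1}}{\varepsilon^{K+1}}$$

*simulator calls in each step. On every $K$-aggregable MDP of span at most $H$, the following hold.*

*(a) For all $T$, the expected regret after $T$ steps is at most $\varepsilon T+46KH$.*

*(b) With probability at least $1-\varepsilon/20$, the number $V_m(s_1)/L$ computed in the first step is within $\varepsilon$ of $\rho^*$.*

In particular, taking $\varepsilon=1/T$ gives regret $O(KH)$ on any state space, with a number of calls polynomial in $T$ for fixed $K$. None of the three exponents can be lowered.

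**Theorem 2** *Let $K,A\ge2$, $H\ge1$, $0<\varepsilon\le1/(48K^2)$, and*

$$n_0=\frac{A(A-1)^{K-1}H^{K-1}}{32\,(12K^2\varepsilon)^{K+1}}.$$

*(a) For every algorithm making at most $n_0$ calls per step and every $T$, there is a communicating $K$-aggregable MDP of span at most $H$ on which its expected regret is at least $2\varepsilon T$.*

*(b) No algorithm estimates $\rho^*$ to within $\varepsilon$, with probability $2/3$ and from at most $n_0$ calls, on all such MDPs. This holds even for MDPs that are $K$-aggregable without relabeling.*

Part (a) covers algorithms that make no calls. So without a simulator, no sublinear regret bound can be independent of $S$.

## 5 Proof of Theorem 1

### 5.1 Counting the Calls

Let $\Gamma=3mAb\Lambda^2=1200\,m^3AbL$. We claim that $\mathrm{Cluster}(X,j,i)$ makes at most $Ab4^i\Gamma^{j-1}$ calls per state of $X$. This is clear for $j=1$. For $j>1$, induction bounds the number of calls per state by

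$$Ab4^i+\sum_{l\le i}Ab\Lambda^24^{i-l}\big(1+Ab4^l\Gamma^{j-2}\big)\le Ab4^i\Gamma^{j-1}.$$

The same computation, together with $\Gamma\ge mK$, bounds the cost of $\mathrm{Profile}(s)$ by $2Ab4^m\Gamma^{K-1}$. This also bounds the cost of $\mathrm{Label}(\{s\},m)$.

A step is started at most $K$ times, and each pass uses these subroutines at most $K+2$ times. So a step makes at most

$$n:=4K^2Ab4^m\Gamma^{K-1}$$

calls. Since $L\le51H/\varepsilon$ and $2^m\le102/\varepsilon$, this gives the stated bound.

### 5.2 Removing Inaccurate Samples

A batch of $b4^i$ rewards is *accurate* if its mean is within $\eta2^{-i}$ of the true mean. A batch of $b\Lambda^24^{i-l}$ successors is accurate if its empirical distribution on the classes is within Hellinger distance $\eta2^{l-i}/\Lambda$ of the true one.

Given the past, each batch is inaccurate with probability at most $2Ke^{-\iota}$. For rewards this follows from Hoeffding's inequality. For $N$ successors, the Chernoff bound and $(\sqrt u-\sqrt v)^2\le\mathrm{kl}(u,v)$ give, for each class $C$,

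$$\mathbb P\Big\{\big(\sqrt{\hat p(C)}-\sqrt{p(C)}\big)^2>\iota/N\Big\}\le2e^{-\iota}.$$

Summing over the classes proves the claim.

A period has at most $KLn$ batches. We have $\log n=O(K\log(KAH/\varepsilon)+K\log c_0)$, so we can fix $c_0$ such that $2K^2Lne^{-\iota}\le\varepsilon/20$.

Consider a modified experiment in which each batch is drawn conditionally on being accurate, while real transitions and rewards are unchanged. Over one period it can be coupled with the true experiment so that they differ with probability at most $\varepsilon/20$. We work in the modified experiment until the end of Section 5.6.

### 5.3 A Lookahead of Depth $K-1$ Suffices

The first lemma extends Moore's counting argument [15]. Its point is that all $m$ levels settle within the same $K-1$ rounds.

**Lemma 1** *Let $\Pi$ be the result of refining a system of at most $K$ states with threshold $\theta$. For $i\ge1$, any two states in a block of $\Pi_i$ satisfy $d_i^\Pi(u,v)\le(K-1)\theta$.*

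*Proof* Finer hierarchies give larger distances, so by induction $\Pi^j_i$ refines $\Pi^{j-1}_i$. We claim that $\Pi_i^j\ne\Pi_i^{j-1}$ implies $|\Pi_i^j|\ge j+1$. This is clear for $j=1$. For $j>1$, a change at level $i$ requires a change at some level $l\le i$ in the preceding round. Therefore

$$|\Pi_i^j|>|\Pi_i^{j-1}|\ge|\Pi_l^{j-1}|\ge j.$$

It follows that $\Pi^K=\Pi^{K-1}=\Pi$. So two states in a block of $\Pi_i$ are joined by a path of at most $K-1$ edges, each of $d_i^\Pi$-length at most $\theta$. ∎

From now on $\Pi^0,\Pi^1,\dots$ denotes the refinement of $\bar M$ with threshold $1/K^2$, and $\Pi^*$ is its result. We regard these as partitions of $\mathcal S$ as well. The algorithm need not recover them. It is enough that its cells lie between the classes and these partitions.

**Lemma 2** *In the output of $\mathrm{Cluster}(X,j,i)$, states of the same class share a cell, and states sharing a cell share a block of $\Pi^j_i$.*

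*Proof* We use induction on $j$. For $j=1$ the transition terms below are absent.

Let $s,s'$ be in the same class, and let $x(s,a)=x(s',a')$. By induction $Q_l$ splits no class. So the distance of $\hat p_l(s,a)$ and $\hat p_l(s',a')$ on $Q_l$ is at most their distance on the classes. By accuracy, the two pairs have distance at most $2\eta$. Hence $s$ and $s'$ are adjacent.

Now let $s,s'$ share a cell. Since states of a class are adjacent, a shortest path between them contains at most two states of each class. Their empirical distance is therefore at most $2\eta(2K-1)$.

By induction $Q_l$ refines $\Pi_l^{j-1}$ on $Y_l$, so replacing $Q_l$ by $\Pi^{j-1}_l$ does not increase this distance. Replacing the estimates by the true moves adds at most $2\eta$. Thus $d_i^{\Pi^{j-1}}(s,s')\le4K\eta=1/K^2$, and $s,s'$ share a block of $\Pi_i^j$. ∎

A state added to $R$ therefore belongs to a new class. So $|R|\le K$, and we may identify $R$ with a set of classes. Moreover, $\mathrm{Label}(\cdot,l)$ gives each state a label from its own block of $\Pi_l^*$. By accuracy, every computed profile satisfies

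$$d_m^{\Pi^*}\big(\hat x(s,a),x(s,a)\big)\le\eta.\tag{4}$$

### 5.4 Values in a Stable Hierarchy

At the finest level, (2) tolerates a Hellinger error of about $L^{-1/2}$ in every step. This is what keeps the cost per round linear in $L$. We now show that such large errors are harmless. We apply a total variance argument, as in [1], separately to each difference $V_{l-1}-V_l$.

Fix any MDP with a stable hierarchy $\Pi$. Put $g_l=V_{l-1}-V_l\ge0$, and for moves $x,y$ let

$$\omega_i(x,y)=|r(x)-r(y)|+\gamma\sum_{l=1}^i|p(x)g_l-p(y)g_l|.$$

Since $V_0$ is constant and $V_l=V_0-g_1-\dots-g_l$, we have

$$\big|r(x)+\gamma p(x)V_l-r(y)-\gamma p(y)V_l\big|\le\omega_i(x,y)\qquad(0\le l\le i).\tag{5}$$

An *$i$-follower* is an adapted sequence $(B_t,y_t)_{t\ge0}$ of blocks $B_t\in\Pi_i$ and moves $y_t$, with $B_0$ fixed, such that

- $d_i^\Pi(y_t,x_i(B_t))\le1$, and
- given the past, $B_{t+1}$ is drawn according to $p(y_t)$.

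The moves $y_t$ need not belong to the MDP. Write $\omega_t=\omega_i(x_i(B_t),y_t)$.

**Lemma 3** *For $0\le i\le m$, every $i$-follower satisfies $\mathbb E\sum_t\gamma^t\omega_t\le2^{1-i}L$. Moreover, $0\le V_i-V^*\le2^{1-i}L$.*

*Proof* Let $F=\mathbb E\sum_t\gamma^t\omega_t$ and $W=\mathbb E\sum_t\gamma^tr(y_t)$. Both are finite. For $l\le i$ put

$$\Delta_{l,t}=V_l(B_t)-r(y_t)-\gamma p(y_t)V_l,\qquad\text{so that}\qquad\mathbb E\sum_t\gamma^t\Delta_{l,t}=V_l(B_0)-W.$$

The move $x_i(B_t)$ is admissible in (3) at every level $l\le i$, and it attains the maximum at level $i$. So (5) gives

$$\Delta_{l,t}\ge-\omega_t,\qquad \Delta_{i,t}\le\omega_t,\qquad V_i(B_0)-W\le F.\tag{6}$$

By stability, every state in a block $B\in\Pi_i$ has a move within distance 1 of $x_i(B)$. The policy playing these moves yields an $i$-follower from any initial state, and its value $W$ is at most $V^*$. By (6), the first claim at level $i$ thus implies the second.

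We prove the first claim by induction. For $i=0$ we have $\omega_t\le1$. Let $i\ge1$ and fix $1\le l\le i$. The second claim at level $l-1$ gives

$$0\le g_l\le V_{l-1}-V_i\le G_l:=2^{2-l}L.$$

Put $z_t=\Delta_{l-1,t}+\omega_t$. By (6),

$$z_t\ge0,\qquad g_l(B_t)-\gamma p(y_t)g_l=\Delta_{l-1,t}-\Delta_{l,t}\le z_t,\qquad\mathbb E\sum_t\gamma^tz_t\le G_l+2F.$$

Hence $g_l(B_t)^2-(\gamma p(y_t)g_l)^2\le2G_lz_t$. If $\sigma_t^2$ denotes the variance of $g_l$ under $p(y_t)$, it follows that

$$\gamma^2\sigma_t^2\le\gamma\,p(y_t)(g_l^2)-g_l(B_t)^2+2G_lz_t .$$

In the expected discounted sum, the first two terms telescope to $-g_l(B_0)^2$. Therefore

$$\mathbb E\sum_t\gamma^t\gamma^2\sigma_t^2\le2G_l(G_l+2F).\tag{7}$$

Next we use a standard comparison of means (cf. [22]). On the blocks of $\Pi_l$, write

$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2,$$

where $p=p(y_t)$ and $p'=p(x_i(B_t))$. Their Hellinger distance on $\Pi_l$ is at most $\xi_l:=2^{l-i}/\Lambda$. Multiplying by $g_l-pg_l$, summing and applying the Cauchy–Schwarz inequality gives

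$$|p'g_l-pg_l|\le2\xi_l\sigma_t+\xi_l^2G_l.$$

We sum this over $t$ and $l$, use Cauchy–Schwarz again together with (7), and add the reward errors. This yields

$$F\le2^{-i}L+\sum_{l=1}^i\Big(2\xi_l\sqrt{2LG_l(G_l+2F)}+L\xi_l^2G_l\Big).$$

Write $U=2^{-i}L$ and $F=fU$. Since $\xi_lG_l=4U/\Lambda$ and $\xi_l\le1/\Lambda$,

$$f\le1+\frac{8m\sqrt L}{\Lambda}\sqrt{2+f}+\frac{4mL}{\Lambda^2}\le1.01+0.4\sqrt{2+f}.$$

If $f>2$, then $\sqrt{2+f}<f$ and so $f<1.01/0.6<2$, a contradiction. Hence $f\le2$. ∎

Since $2^{-m}L\le H$, we obtain the following.

**Corollary 1** *Under a stable hierarchy, the optimal discounted values of two states in a block of $\Pi_m$ differ by at most $2H$.*

### 5.5 The Model

Some classes may have no representative, and the analysis has to account for them. Fix $R$ and an order on it. For a class $C$, take the largest $i$ such that the block of $\Pi_i^*$ containing $C$ meets $R$. Let $\psi(C)$ be the first representative in that block. For a state $s$, let $\psi(s)$ be the image of its class. For a profile $x$, let $\psi x$ be the profile obtained by mapping all successors through $\psi$.

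A block of $\Pi_l^*$ that meets $R$ is mapped into itself by $\psi$. Any other block is mapped to a single point. Hence $\psi$ does not increase $d_i^{\Pi^*}$, and $d_i^{\Pi^*}(\psi x,x)=0$ for profiles $x$ on $R$. From (4) we get

$$d_m^{\Pi^*}\big(\hat x(s,a),\psi x(s,a)\big)\le\eta.\tag{8}$$

**Lemma 4** *(i) Step 1(c) has a solution, and $\hat\Pi$ is stable for $\tilde M$.*

*(ii) The computed values satisfy $-5H\le V_m-L\rho^*\le7H$.*

*(iii) If the algorithm selects the block $B$ and plays $a$ at $s$, then $\psi(s)\in B$ and $d_m^{\hat\Pi}(\psi x(s,a),x_m(B))\le1$.*

*Proof* We first show that each $\hat\Pi_i$ is coarser than $\Pi_i^*$ on $R$. Let $i\ge1$ and let $u,v\in R$ share a block of $\Pi_i^*$. By Lemma 1 and (4), their sets of computed profiles have $d_i^{\Pi^*}$-distance at most $(K-1)/K^2+2\eta\le1/K$. The same bound holds for any coarser hierarchy. By induction on the rounds in 1(b), $u$ and $v$ are adjacent in every round. Consequently $d_i^{\hat\Pi}\le d_i^{\Pi^*}$ for profiles on $R$.

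(i) By (8), the move $\psi x(u,a)$ solves 1(c). Let $M'$ be the MDP on $R$ formed by these moves. Give the disjoint union of $M'$ and $\tilde M$ the hierarchy $\hat\Pi$, placing the two copies of each state together. The moves of both copies of $u$ are within $\eta$ of the computed profiles of $u$. By Lemma 1, distances within a block at a level $i\ge1$ are at most $(K-1)/K+2\eta\le1$. Distances at level 0 never exceed 1. So the hierarchy is stable for the union, and in particular for $\tilde M$.

(ii) By (1), the discounted value of any policy in $M$, started at a state $s_0$, is at most

$$L\rho^*+h(s_0)-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb Eh(s_{t+1}),$$

with equality for a policy attaining the maximum in (1). The optimal value function of $\bar M$, lifted to $\mathcal S$, solves the Bellman equation of $M$. Hence $|V^*_{\bar M}-L\rho^*|\le H$.

Give the disjoint union of $\bar M$ and $M'$ the hierarchy $\Pi^*$, placing each representative with its class. By (4) and (8), corresponding moves are within $2\eta$. Distances within a block at a level $i\ge1$ are thus at most $(K-1)/K^2+4\eta\le1$, so this hierarchy is stable too.

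Applying Corollary 1 to both unions gives $|V^*_{\tilde M}-L\rho^*|\le5H$. Finally, $0\le V_m-V^*_{\tilde M}\le2H$ by Lemma 3.

(iii) Let $u\in B$ be the label of $s$. The states $s$, $u$ and $\psi(s)$ share a block of $\Pi_m^*$, so $\psi(s)\in B$. The move $x_m(B)$ belongs to some $v\in B$. Starting from it, and measuring in $d_m^{\hat\Pi}$, we can pass successively to

- a computed profile of $v$, within $\eta$, by 1(c);
- a computed profile of $u$, within $(K-1)/K$, by Lemma 1;
- a move $\psi x(u,\cdot)$, within $\eta$, by (8);
- a move $\psi x(s,\cdot)$, within $(K-1)/K^2$, by Lemma 1;
- a computed profile of $s$, within $\eta$, by (8).

The played action minimizes the distance of its profile to $x_m(B)$. Using (8) once more,

$$d_m^{\hat\Pi}(\psi x(s,a),x_m(B))\le1-K^{-2}+4\eta\le1.\qquad∎$$

### 5.6 Summing the Regret

Cut a period into *stretches*. A new stretch begins at steps $1,L+1,2L+1,\dots$ of the period, and at every step in which a model is built. There are at most $2K$ stretches, each of length at most $L$. A stretch is also cut off after step $T$.

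Condition on the history up to the choice of the first action of a stretch. Number its steps $t=0,\dots,\tau-1$. Here $\tau$ is a stopping time if the history at each step includes that step's simulator calls. The model and $\psi$ are fixed during the stretch.

For $t\le\tau$ let $B_t$ be the block of $\hat\Pi_m$ containing $\psi(s_t)$, and for $t<\tau$ let $y_t=\psi x(s_t,a_t)$. From time $\tau$ on, continue the sequence artificially with $y_t=x_m(B_t)$. By Lemma 4 this is an $m$-follower. Since $\gamma^{L-1}\ge1/3$, Lemma 3 gives

$$\mathbb E\sum_{t<\tau}\omega_t\le6H.$$

By (6), $V_m(B_t)\le r(y_t)+\gamma p(y_t)V_m+\omega_t$. By Lemma 4(ii), $(1-\gamma)V_m\ge\rho^*-5H/L$. So for $t<\tau$,

$$\rho^*-r(s_t,a_t)\le p(y_t)V_m-V_m(B_t)+5H/L+\omega_t .$$

By optional stopping, the first two terms sum in expectation to $\mathbb EV_m(B_\tau)-V_m(B_0)\le12H$. A stretch therefore has expected regret at most $23H$, and a period at most $46KH$.

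Returning to the true experiment costs at most $\varepsilon/20$ per step. The total expected regret is at most

$$46KH\Big(\frac T{KL}+1\Big)+\frac{\varepsilon T}{20}\le\varepsilon T+46KH.$$

This proves (a). Part (b) follows from Lemma 4(ii) and Section 5.2, as $7H/L\le\varepsilon$. ∎

## 6 Proof of Theorem 2

### 6.1 A Slow Combination Lock

We use a stochastic version of the combination locks from automata testing [15,20]. Let $\beta=12K^2\varepsilon\le1/4$ and $q=\beta/H$. Each state has a *stage* in $\{1,\dots,K\}$ and one *key* action. The initial state has stage 1.

- The key advances the stage by one, cyclically, with probability $q$. Otherwise it leaves the stage unchanged.
- Every other action leads to stage 1.
- Rewards are Bernoulli with mean $1/2$, except that the key at stage $K$ has mean $1/2+\beta$.

The successor is uniform among the states of the resulting stage. This MDP is communicating and $K$-aggregable. Equation (1) holds with $\rho^*=1/2+\beta/K$ and $h=(j-1)H/K$ on stage $j$.

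For (a), the keys of all states are independent and uniform. For (b), all states of stage $j$ have the same key $k_j$. The sequence $(k_1,\dots,k_K)$ is uniform among the $A(A-1)^{K-1}$ sequences with $k_{j+1}\ne k_j$ for $j<K$. In that case no relabeling is needed.

Give stage 1 exactly $N^2$ states and every other stage $N$ states, and name the states by a uniformly random permutation. The algorithm meets a number of states that is bounded independently of $N$. As $N\to\infty$, with probability tending to one, no successor has been met before and every unseen state named in a call has stage 1. Each new successor then has a uniformly random unused name.

Up to an arbitrarily small total variation error, we may thus work in an ideal experiment where the states form a growing forest with roots at stage 1, and names carry no information. Each transition has its own hidden coin, with success probability $q$, which decides whether a key would advance the stage. It suffices to prove the bounds on average over keys and names.

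Call a simulator call a *hit* if it plays the key at stage $K$. We compare the true law $\mathbb P$ with a law $\mathbb P_0$ under which the hits in question have mean reward $1/2$. We will show that under $\mathbb P_0$ each call is such a hit with probability at most

$$\alpha=\frac{q^{K-1}}{A(A-1)^{K-1}}.$$

We have $\mathrm{kl}(1/2,1/2+\beta)\le4\beta^2$. For at most $n_0$ calls, the chain rule, applied to the process including its hidden variables, and Pinsker's inequality then give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le4\beta^2\alpha n_0=\tfrac18,\qquad\|\mathbb P_0-\mathbb P\|_{\mathrm{TV}}\le\tfrac14.\tag{9}$$

### 6.2 Acting

Fix a step $t$ at which the real state $s_t$ has stage 1. Condition on everything generated before the calls of this step, except the key of $s_t$. Since $s_t$ is new, its key is uniform. Let $\mathbb P_0$ remove the extra reward at the descendants of $s_t$.

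Under $\mathbb P_0$, the observations are independent of all keys and coins in the tree rooted at $s_t$. So we may condition on the observations, which fixes the path from $s_t$ to any given call in that tree. Each action on the path is the key independently with probability $1/A$. For $j\ge2$, the probability $\pi_j(d)$ of stage $j$ at depth $d$ satisfies $\pi_j(0)=0$ and

$$\pi_j(d+1)\le\frac{\pi_j(d)+q\,\pi_{j-1}(d)}A .$$

By induction $\pi_j(d)\le(q/(A-1))^{j-1}$, so the hit probability is at most $\alpha$. Under $\mathbb P_0$ the action played at $s_t$ is its key with probability $1/A\le1/2$. By (9), the true probability is at most $3/4$.

Let $T_j$ be the expected number of real steps at stage $j$, and let $T_j'$ count those in which the key is played. We have just shown that $T_1'\le\frac34T_1$.

A stage $j\ge2$ is entered $qT'_{j-1}$ times in expectation, and it is left at least $qT_j$ times. It cannot be left more often than it is entered, so $T_j'\le T_j\le T'_{j-1}$. Therefore $T=\sum_jT_j\ge(K+\frac13)T_K'$, and the expected regret is

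$$\frac{\beta T}K-\beta T_K'\ge\frac{\beta T}{K(3K+1)}\ge3\varepsilon T.$$

For large $N$ the finite experiment differs from the ideal one by at most $\varepsilon$ in total variation. This proves (a).

### 6.3 Estimating the Average Reward

Now let $\mathbb P_0$ remove the extra reward everywhere. The resulting MDP is admissible and has $\rho^*=1/2$. The observations are again independent of keys and coins, so we may fix the word of actions leading from a root to a given call, including the action of that call.

If the call is a hit, then from the last visit to stage 1 onward the word consists of $k_1$, then a run of $k_2$, and so on, ending with a run of $k_K$. Consecutive keys differ. So the last $K$ maximal runs of the word determine all $K$ keys, and they determine $K-1$ coins that must succeed. The hit probability is thus at most $\alpha$, and (9) holds.

The two optimal average rewards differ by $\beta/K>2\varepsilon$. An estimator that succeeds with probability $2/3$ in both cases would force a total variation distance of at least $1/3$. For large $N$ this contradicts (9). ∎

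## 7 Discussion

### 7.1 Comparison with Known Bounds

With a simulator and no structure, the minimax sample complexity of finding an $\varepsilon$-optimal policy is $\tilde\Theta(SAH/\varepsilon^2)$ [23]. If the aggregation is given, $S$ can be replaced by $K$. Theorem 2 shows that hiding the aggregation changes the exponent of $\varepsilon$ already for two classes.

Sparse sampling [11] is independent of $S$ but exponential in the effective horizon, here $H/\varepsilon$. Later planners achieve bounds polynomial in $1/\varepsilon$ for a fixed discount factor, either on favorable instances [7] or in general [3]. Their exponents depend on the discount factor, which in our setting tends to one as $\varepsilon\to0$. In Theorem 1 the exponent depends only on $K$.

Without a simulator, hidden classes have been studied for contextual bandits, where the optimal regret is $\tilde\Theta(\sqrt{K(S+A)T})$ for $K\le\min\{S,A\}$ [13,14]. They have also been studied for block MDPs under reachability and identifiability conditions [21]. Unlike the block MDP model, Definition 2 places no restriction on which state of a class is reached.

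Testing probabilistic bisimulation by repeated experiments on copies of a state goes back to Larsen and Skou [12]. The usual error bounds for approximate aggregation in average reward MDPs multiply an $\ell_1$ error by the diameter [16]. Lemma 3 takes the place of such bounds here and is the source of the sharp exponents.

### 7.2 Computation and Inexact Aggregations

Algorithm 1 compares pairs of sampled states, so its running time is polynomial in its number of calls. Step 1(c) is a convex feasibility problem over distributions on at most $K$ points. Step 1(d) solves a discounted MDP with at most $K$ states. The state space is never enumerated, and between steps only $K$ states and the model are stored.

The aggregation need not be exact. Suppose the states map onto a $K$-state MDP $\bar M$ so that the moves of each state and of its image can be matched in both directions, with reward error at most $\eta2^{-m-1}$ and Hellinger error at most $\eta2^{-m}/\Lambda$. These tolerances are inverse polynomials in $K$, $H$ and $1/\varepsilon$ of fixed degree.

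With $b$ replaced by $4b$, every estimate is within $\eta$ of both the true move and the matching move of $\bar M$. Corollary 1, applied to the union of $M$ and $\bar M$, adds $2H$ on each side of Lemma 4(ii). The rest of the proof is unchanged and gives regret at most $2\varepsilon T+58KH$.

### 7.3 Outlook

Our bounds differ by a factor $(K\log(AH/\varepsilon))^{O(K)}$, which matters when $K$ grows with the other parameters. Also, Theorem 2(a) uses relabeled actions. Without relabeling we have determined the cost of estimating $\rho^*$, but the long-run cost per step of acting may be smaller. Finally, the lock needs all $K-1$ rounds of refinement, whereas many MDPs settle much earlier. Conditions under which a learner can safely use fewer rounds would make local aggregation useful for large $K$ as well.
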